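\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\target}{{\cal T}_f}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\noindent{\it Proof.}}{\hfill $\Box$\medskip}

\begin{document}

\title{A loop inequality for the hybrid maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal control problems with a convex target and a free final time, whose data are Lipschitz and directionally differentiable in the state. The main case is that of continuous piecewise affine dynamics, where an optimal trajectory may slide along a face of the mesh. With no assumption on the transitions, we prove that a single adjoint vector satisfies both Clarke's maximum principle and a new inequality, indexed by the closed loops of the frozen system. For smooth data this inequality gives Goh's condition. We then prove a converse for piecewise affine dynamics and a class of positive costs that includes minimum time: in strict form, the conditions are sufficient for the local optimality of a simple normal arc lying in one transversal face. On an example where the first order conditions hold for every value of a parameter, the loop inequality gives the exact threshold of optimality.
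\end{abstract}

\section{Introduction}
Piecewise affine dynamics describe saturations, electrical networks and neural models, and they appear whenever a nonlinear field is interpolated on a mesh. They can be integrated in closed form in each cell. The difficulty is on the faces between cells, where the classical maximum principle does not apply and where optimal trajectories may remain for a long time.

We are concerned with a control system
\begin{equation}
\dot X(t)=f(X(t),u(t)),\qquad X(0)=X_0\in\R^n,\label{syst}
\end{equation}
whose controls are measurable functions with values in a compact set $\U_m\subset\R^m$. The state must be brought to a convex target $\target$, at a free time $t_f$, for the least value of
\begin{equation}
J(X,u)=\int_0^{t_f}l(X(t),u(t))\,dt.\label{cost}
\end{equation}
Dumas and Rondepierre \cite{DR} take for $f$ an interpolant on a simplicial mesh of $\R^n\times\U_m$. Assuming that the resulting automaton is not Zeno, they state a hybrid maximum principle \cite[Theorem 1]{DR}: the Hamiltonian is minimal and zero along an optimal trajectory, and the adjoint vector solves the usual equation in each mode and is continuous at the transitions. Two theories apply to this problem.

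The first one is hybrid \cite{Sussmann99,RIK,BBT,BBB}. It allows discontinuous fields, but it works with a discrete sequence of transitions, and the crossings between regions are usually assumed to be transversal.

The second one is nonsmooth. Clarke's principle \cite{Clarke76} and its refinements \cite{KL,Ioffe97,CdP} cover every trajectory of a Lipschitz system, with an inclusion in place of the adjoint equation. Under constraint qualifications, the sharper conditions known as strong stationarity have been obtained for related problems \cite{GY,ABW}. These conditions are all of first order. On a sliding arc, however, the Hamiltonian typically has a continuum of minimizing controls, so the arc is singular. For smooth systems one would then turn to the conditions of Goh \cite{Goh} and Krener \cite{Krener}. For Lipschitz systems, Angrisani and Rampazzo \cite{AR} obtain a Goh condition with set-valued Lie brackets, but their controls are unbounded. We shall see that with bounded controls Goh's condition is false, even when the control fields are smooth.

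In this paper we give the condition that replaces it. A small detour around a sliding arc may gain an amount proportional to the area it encloses, and it pays for leaving the face. The two effects have the same order, and comparing them gives one inequality for each closed loop. Our results are the following.
\begin{itemize}
\item For Lipschitz and directionally differentiable data, every optimal trajectory has a multiplier that satisfies Clarke's principle and all the loop inequalities (theorem \ref{th:main}). The control is only measurable, Zeno behavior is allowed, and there is no constraint qualification.
\item For the model of \cite{DR}, with a positive cost of the form $(A_3)$ below, the strict form of these conditions is sufficient for the local optimality of a simple normal arc in a transversal $n$-face (theorem \ref{th:suff}). An arbitrarily small change of the cost turns the weak form into the strict one (corollary \ref{cor:gap}).
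\item If the cost is positive and piecewise affine, then for almost every affine perturbation of $f$, optimal trajectories spend almost all their time in such faces (proposition \ref{prop:generic}).
\end{itemize}
The converse concerns one arc at a time and does not treat the junctions between arcs.

Several ideas come from earlier work. Our variation is computed with Goh's change of variables \cite{Goh}. The use of high order variations along a nonsmooth flow follows Sussmann \cite{Sussmann08}, and the freedom to choose the reference field comes from Ka\'skosz and {\L}ojasiewicz \cite{KL}. The closest conditions we know are those of Dmitruk \cite{Dmitruk} for smooth singular extremals. They are also tested on cycles, but they compare second and third order terms and are added to Goh's equalities.

Section \ref{sec:model} describes the model and its loops. The maximum principle is stated and proved in section \ref{sec:PMP}. Section \ref{sec:arcs} contains the converse and the example. A separation lemma is proved in the appendix.

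\section{The hybrid model and its loops}\label{sec:model}
In this section we fix the assumptions, we describe the piecewise affine model by its affine feedbacks, and we define the loops.

\subsection{Assumptions}
We write $z=(X,u)$, $g=(l,f)$ and $p=(\lambda_0,\lambda)\in\R\times\R^n$. The Hamiltonian is
$$H(X,u,p)=p\cdot g(X,u)=\lambda_0\,l(X,u)+\lambda\cdot f(X,u).$$
The one-sided derivative of a map $\varphi$ at $x$ in the direction $y$ is denoted by $\varphi'(x;y)$, and Clarke's generalized gradient or Jacobian by $\partial\varphi(x)$. We assume throughout:
\begin{itemize}
\item[$(A_1)$] The map $g$ is continuous on $\R^n\times\U_m$ and locally Lipschitz in $X$, uniformly in $u$. Each $g(\cdot,u)$ is directionally differentiable. The target is convex.
\item[$(A_2)$] A countable family of continuous feedbacks $\kappa_j:\R^n\to\U_m$ is given, and each map $g_j(X)=(l_j,f_j)(X)=g(X,\kappa_j(X))$ is locally Lipschitz and directionally differentiable.
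\end{itemize}
The choice of the family is free. For a system that is affine in the control, with $\U_m$ a polytope, one takes the constant controls at the vertices.

A trajectory on $[0,t_f]$, $t_f>0$, is {\em locally optimal} if it minimizes (\ref{cost}) among the admissible trajectories contained in some neighborhood of $X([0,t_f])$. An {\em extended field} is a finite sum
$$G(t,x)=c_0(t)\,g(x,u(t))+\sum_i c_i(t)\,g(x,k_i(x)),$$
where the $c_i$ are nonnegative, bounded and measurable, and each $k_i$ is a constant control or one of the $\kappa_j$. It is a {\em lift} of $(X,u)$ if $G(t,X(t))=g(z(t))$ almost everywhere. The simplest lift is $G(t,x)=g(x,u(t))$.

\subsection{The piecewise affine model}\label{ssec:pwa}
In the model of \cite{DR}, $\U_m$ is a convex polytope, $D$ is a locally finite simplicial mesh of $\R^n$, and $\Delta$ is a locally finite simplicial mesh of $\R^n\times\U_m$. Each cell of $\Delta$ projects onto a cell of $D$, and vertices project to vertices. The field $f$ is continuous, and affine on each cell of $\Delta$.

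We call {\em section} an $n$-face of $\Delta$ that projects onto a cell $D_j$ of $D$. It is the graph of an affine feedback on $D_j$. We let $\kappa_j$ be this feedback composed with the nearest point projection on $D_j$. These maps are piecewise affine, so $(A_1)$ and $(A_2)$ hold for every $C^1$ cost. For lemma \ref{lem:sections} and section \ref{sec:arcs} we use the following class of costs, for which they hold as well.
\begin{itemize}
\item[$(A_3)$] The model is piecewise affine as above, and $l(X,u)=l^{s}(X)+l^{a}(X,u)>0$, where $l^s$ is $C^\infty$ and $l^a$ is continuous and affine on each cell of $\Delta$.
\end{itemize}

Let $\sigma$ be a face of $\Delta$ and $S$ the face of $D$ onto which it projects. We denote by $T$ the direction space of $S$ and by $\pi$ the orthogonal projection on $T^\perp$. Let $I_S$ be the finite set of sections over the cells that contain $S$, and let $I_\sigma\subset I_S$ consist of those whose part above $S$ is contained in $\sigma$.

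\begin{lemma}\label{lem:sections}
Assume $(A_3)$.
\begin{itemize}
\item[i.] For $z=(X,u)$ in the relative interior $\ri\sigma$, there are weights $\alpha_j>0$, $j\in I_\sigma$, of sum $1$ and continuous in $z$, such that $u=\sum\alpha_j\kappa_j(X)$ and $g(z)=\sum\alpha_jg_j(X)$.
\item[ii.] For $j\in I_S$ there are an affine map $\bar g_j$ and a positively homogeneous Lipschitz map $\varphi_j$ such that, near every point of $\ri S$,
$$g_j(x+\zeta)=(l^s(x+\zeta),0)+\bar g_j(x)+\varphi_j(\zeta),\qquad x\in S,\ \zeta\in T^\perp.$$
\end{itemize}
\end{lemma}
\begin{proof}
i. Let $x_i$ be the vertices of $S$ and $(x_i,u_{ik})$ those of $\sigma$. Write $z=\sum_ib_i\sum_kw_{ik}(x_i,u_{ik})$ with positive coefficients and $\sum_ib_i=\sum_kw_{ik}=1$. A choice of one index $k_i$ for each $i$ spans a face that projects bijectively on $S$. This face extends to a section inside any cell containing $\sigma$. We give it the weight $\prod_iw_{ik_i}$, shared equally among the sections that extend it. This represents $u$, and it represents $g(z)$ because $g$ is affine on the fiber of $\sigma$ over $X$.

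ii. Near a point of $\ri S$, the cell $D_j$ is a cone invariant under $T$. Hence $\kappa_j(x+\zeta)-\kappa_j(x)$ is a positively homogeneous function of $\zeta$ alone. The points $(x,\kappa_j(x))$, $x\in\ri S$, form the relative interior of one face of $\Delta$. Near such points the increment of $(l^a,f)$ is a fixed positively homogeneous function of the displacement. It remains to compose the two maps.
\end{proof}

\subsection{Loops}
We return to $(A_1)$ and $(A_2)$. A {\em representation} at $z=(X,u)$ is a finitely supported family $\alpha_j\geq0$ such that $\sum\alpha_jg_j(X)=g(z)$. The weights need not have sum $1$, since the final time is free. Let $V(z)\subset\R^n$ be the span of the vectors $f_j(X)$ that have a positive weight in some representation.

\begin{definition}
A {\em loop} at $z$ is a pair $(\beta,y)$ with the following properties. The $\beta_j:[0,1]\to\R_+$ are bounded and measurable, finitely many are nonzero, and their means form a representation at $z$. The curve $y:[0,1]\to V(z)$ is Lipschitz and satisfies
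\begin{equation}
\frac{dy}{ds}=\sum_j\beta_j(s)f_j(X)-f(X,u).\label{frozen}
\end{equation}
\end{definition}
In particular $y(1)=y(0)$. Thus $y$ is the displacement produced by a cycle of feedbacks that has, on average, the same velocity and the same cost as $u$. By lemma \ref{lem:sections}, all the sections of $I_\sigma$ can be used in loops at a point of $\ri\sigma$.

\section{Hybrid maximum principle}\label{sec:PMP}
We first state the principle and compare it with that of \cite{DR}. We then build the variation attached to a loop and deduce the theorem. Lastly we give a pointwise form of the new condition.

\subsection{Statement}
\begin{theorem}[Hybrid maximum principle with loops]\label{th:main}
Assume $(A_1)$ and $(A_2)$. Let $(X,u)$ be locally optimal and let $G$ be any lift. There exist a constant $\lambda_0\geq0$ and a Lipschitz map $\lambda:[0,t_f]\to\R^n$ such that $p(t)=(\lambda_0,\lambda(t))$ never vanishes and:
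\begin{itemize}
\item[i.] $H(X(t),v,p(t))\geq0$ for all $t$ and all $v\in\U_m$, and $H(X(t),u(t),p(t))=0$ for almost all $t$;
\item[ii.] $-\dot\lambda(t)\in\partial\,[p(t)\cdot G(t,\cdot)](X(t))$ for almost all $t$;
\item[iii.] $\lambda(t_f)\cdot(x-X(t_f))\leq0$ for all $x\in\target$;
\item[iv.] for almost all $t$, every loop $(\beta,y)$ at $z(t)$ satisfies
\begin{equation}
{\cal L}_t(\beta,y):=\int_0^1\Big[\sum_j\beta_j(s)\,p(t)\cdot g_j'(X(t);y(s))+\dot\lambda(t)\cdot y(s)\Big]ds\ \geq0.\label{loop}
\end{equation}
\end{itemize}
\end{theorem}

With the simplest lift, conditions i--iii are Clarke's principle. They give the minimum condition of \cite[Theorem 1]{DR}, the vanishing of the Hamiltonian, the continuity of $\lambda$, and the equation $\dot\lambda=-\partial H/\partial X$ wherever $H$ is $C^1$ in $X$. Condition iv is the new one. It matters on sliding and singular arcs, where the velocity is a combination of several feedback velocities.

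\begin{remark}
The statement in \cite{DR} has $\lambda_0=1$, which cannot be guaranteed. Take $f=(1,u,x_2)$, $\U_1=[0,1]$, $l=2-u$, $X_0=0$ and $\target=\{1\}\times[-1,1]\times\{0\}$. The only admissible control is $u=0$. Then iii gives $\lambda_2(1)=0$, and i gives $\lambda_0=0$.
\end{remark}

\subsection{The variation attached to a loop}
Let $Y(t)=(\int_0^tl,\,X(t))$, so that $\dot Y=g(z)$. An extended field $\widetilde G$ defines the equation $\dot{\widetilde Y}=\widetilde G(t,\widetilde X)$, where $\widetilde X$ is the state part of $\widetilde Y$.

\begin{definition}
A pair $(t_0,w)\in\;]0,t_f[\;\times\R^{1+n}$ is a {\em variation} if, for each $a\geq0$, there are extended fields $G^{\varepsilon,\theta}$ on $[t_1,t_2]=[t_0+a\varepsilon,t_0+(a+2)\varepsilon]$, defined for small $\varepsilon>0$ and $\theta\in[0,1]$, such that:
\begin{itemize}
\item they use a fixed finite list of controls and feedbacks, and their coefficients are uniformly bounded and $L^1$-continuous in $\theta$;
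\item the solution with $\widetilde Y(t_1)=Y(t_1)$ satisfies $\widetilde Y(t_2)=Y(t_2)+\varepsilon^2\theta w+o(\varepsilon^2)$, uniformly in $\theta$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sep}
Under the assumptions of theorem \ref{th:main}, there is a nowhere vanishing $p=(\lambda_0,\lambda)$, with $\lambda_0\geq0$ constant and $\lambda$ Lipschitz, that satisfies ii, iii, and $p(t_0)\cdot w\geq0$ for every variation $(t_0,w)$.
\end{lemma}
This lemma is of a known type \cite{Sussmann08}. A complete proof is in appendix \ref{apdx}.

We now turn loops into variations. As $u$ is only measurable, repeating a fixed cycle during a time $\varepsilon$ leaves an error $o(\varepsilon)$, which would hide the effect of order $\varepsilon^2$. We therefore adapt the weights to $u(t)$ and suspend the cycle at the bad instants, so that the first order terms cancel exactly.

For a finite set $I$ of indices, let $\Gamma(t)$ be the matrix with columns $g_j(X(t))$, $j\in I$. It is Lipschitz in $t$. Let $E_I$ be the set of times at which $g(z(t))$ is in the range of $\Gamma(t)$. By the theorems of Lusin and Egorov, $E_I$ is, up to a null set, a countable union of compact sets $E$ such that:
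\begin{itemize}
\item on $E$, the rank of $\Gamma$ is constant, and $\dot\Gamma$ and $g(z(\cdot))$ are defined and continuous;
\item for $j\in I$, the quotients $[g_j(X(t)+ey)-g_j(X(t))]/e$ tend to $g_j'(X(t);y)$ as $e\downarrow0$, uniformly for $t\in E$ and bounded $y$.
\end{itemize}
For fixed $t$, the uniformity in $y$ comes from the Lipschitz property. As a uniform limit, $g_j'(X(t);y)$ is continuous on $E\times\R^n$. We say that $t_0\in\;]0,t_f[$ is {\em good} if, for each $I$ with $t_0\in E_I$, it is a density point of one of these sets $E$. Almost every time is good.

\begin{lemma}\label{lem:var}
Let $t_0$ be good and let $\bar\beta$ be a representation at $z(t_0)$, with support $I$. Let $Q:[0,1]\to\R^I$ be $C^1$, with $Q(0)=Q(1)=0$, and suppose that all the components of $\beta=\bar\beta+Q'$ are positive. Put $y=\sum_jQ_jf_j(X(t_0))$ and
\begin{equation}
w=\int_0^1\Big[\sum_j\beta_j(s)\,g_j'(X(t_0);y(s))-\dot\Gamma(t_0)Q(s)\Big]ds.\label{w}
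\end{equation}
Then $(t_0,w)$ is a variation.
\end{lemma}
\begin{proof}
Let $E\subset E_I$ be one of the compact sets above, with density $1$ at $t_0$. For $t\in E$ put
$$\alpha(t)=\bar\beta+\Gamma(t)^+\big(g(z(t))-\Gamma(t)\bar\beta\big),$$
where $\Gamma^+$ is the pseudo-inverse. Then $\Gamma(t)\alpha(t)=g(z(t))$. The rank being constant, $\alpha$ is continuous on $E$, and $\alpha(t_0)=\bar\beta$.

On $[t_1,t_2]$, let $\tau(t)$ be the measure of $E\cap[t_1,t]$. The set $[t_1,t_2]\setminus E$ has measure $o(\varepsilon)$, so $\tau(t_2)\geq\varepsilon$ for small $\varepsilon$. Extend $Q$ by zero and put
$$e=\varepsilon\sqrt\theta,\qquad q(t)=e\,Q(\tau(t)/e),\qquad E^\theta=\{t\in E\cap[t_1,t_2]\,;\ \tau(t)<e\},$$
with $q=0$ when $\theta=0$. Then $q(t_1)=q(t_2)=0$. Almost everywhere, $\dot q=Q'(\tau/e)$ on $E^\theta$ and $\dot q=0$ outside. We define
$$G^{\varepsilon,\theta}(t,x)=\sum_j(\alpha_j(t)+\dot q_j(t))\,g_j(x)\ \text{ on }E^\theta,\qquad G^{\varepsilon,\theta}=G\ \text{ elsewhere}.$$
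On $E^\theta$ the coefficients are $\beta_j(\tau/e)+o(1)$, so they are positive and bounded. They are $L^1$-continuous in $\theta$ by dominated convergence. Moreover, almost everywhere on $[t_1,t_2]$, we have the exact identity
$$G^{\varepsilon,\theta}(t,X(t))=\dot Y(t)+\Gamma(t)\dot q(t).$$
Write $\widetilde Y=Y+\Gamma q+R$. Then $R(t_1)=0$ and
$$\dot R=G^{\varepsilon,\theta}(t,\widetilde X)-G^{\varepsilon,\theta}(t,X)-\dot\Gamma q.$$
Hence $|\dot R|\leq C(\varepsilon+|R|)$, so that $R=O(\varepsilon^2)$ and
$$\widetilde X(t)=X(t)+\sum_jq_j(t)f_j(X(t_0))+O(\varepsilon^2).$$

We now integrate $\dot R$ over three sets. The complement of $E$ contributes $o(\varepsilon^2)$. On $E\setminus E^\theta$ we have $q=0$, and the contribution is $O(\varepsilon^3)$. On $E^\theta$, with $s=\tau(t)/e$, the properties of $E$ give
$$\dot R(t)=e\Big[\sum_j\beta_j(s)\,g_j'(X(t_0);y(s))-\dot\Gamma(t_0)Q(s)\Big]+o(\varepsilon),$$
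uniformly in $t$ and $\theta$. Finally $\tau$ carries the Lebesgue measure of $E^\theta$ to that of $[0,e]$. Therefore $\widetilde Y(t_2)-Y(t_2)=R(t_2)=e^2w+o(\varepsilon^2)$.
\end{proof}

\subsection{Proof of the maximum principle}
Let $p$ be given by lemma \ref{lem:sep}. We have to check i and iv.

\paragraph{First step: the minimum condition.}
The fields $G+\frac{\varepsilon\theta}2g(\cdot,v)$ show that $(t_0,g(X(t_0),v))$ is a variation for all $t_0$ and $v$. The fields $(1-\frac{\varepsilon\theta}2)G$ show that $(t_0,-g(z(t_0)))$ is a variation at each Lebesgue point of $g(z(\cdot))$. This gives i, the endpoints being reached by continuity.

\paragraph{Second step: the loops of lemma \ref{lem:var}.}
Fix a good time $t_0$ at which $\lambda$ is differentiable and $H(z(t_0),p(t_0))=0$, and write $h_j(y)=p(t_0)\cdot g_j'(X(t_0);y)$. Take $\bar\beta$ and $Q$ as in lemma \ref{lem:var}. The functions $t\mapsto p(t)\cdot g_j(X(t))$, $j\in I$, are nonnegative by i, and their combination with the weights $\bar\beta_j>0$ vanishes at $t_0$. Each of them thus has a minimum at $t_0$, and its derivative there is zero. This reads
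$$-p(t_0)\cdot\dot\Gamma(t_0)Q(s)=\dot\lambda(t_0)\cdot y(s).$$
By (\ref{w}), we obtain ${\cal L}_{t_0}(\beta,y)=p(t_0)\cdot w\geq0$.

\paragraph{Third step: arbitrary loops.}
Let $(\beta,y)$ be a loop at $z(t_0)$. By averaging finitely many representations we find one, $\alpha^*$, whose support $I$ carries $\beta$ and allows us to write $y(0)=\sum_{j\in I}Q^0_jf_j(X(t_0))$. For fixed $y(0)$, the integral (\ref{loop}) is continuous in $\beta\in L^1$. We may thus replace $\beta$ by $(1-\delta)\beta+\delta\alpha^*$ and smooth it by a periodic convolution. So we assume that $\beta$ is continuous, $1$-periodic and positive on $I$. Let $\bar\beta$ be its mean. The function $Q(s)=Q^0+\int_0^s(\beta-\bar\beta)$ is periodic, and $y=\sum_jQ_jf_j(X(t_0))$.

Let $\chi:[0,1]\to[0,1]$ be $C^1$ and zero at both ends, and put $Q_N(s)=\chi(s)Q(Ns)/N$. Then
$$\bar\beta+Q_N'(s)=(1-\chi(s))\bar\beta+\chi(s)\beta(Ns)+O(1/N)$$
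is positive for large $N$, so the second step applies to $Q_N$. Multiplying the inequality by $N$ and letting $N\to\infty$, we get
$$\int_0^1\!\chi(r)\!\int_0^1\!\Big[\sum_j\big((1-\chi(r))\bar\beta_j+\chi(r)\beta_j(s)\big)h_j(y(s))+\dot\lambda(t_0)\cdot y(s)\Big]ds\,dr\geq0.$$
Letting $\chi$ tend to $1$ on $]0,1[$ gives (\ref{loop}). Theorem \ref{th:main} is proved.\hfill$\Box$

\subsection{Pointwise forms of the loop inequality}
We fix a time $t$ at which i and iv hold, and a representation $\alpha$ at $z(t)$ with support $I$. We abbreviate $f_j=f_j(X(t))$ and $h_j(y)=p(t)\cdot g_j'(X(t);y)$, and we let $V_I$ be the span of the $f_j$, $j\in I$.

\begin{corollary}\label{cor:goh}
We have $\sum_j\alpha_jh_j(y)+\dot\lambda(t)\cdot y\geq0$ for all $y\in V(z(t))$. If the $h_j$, $j\in I$, are linear on $V_I$, then Goh's condition holds: $h_j(f_i)=h_i(f_j)$ for $i,j\in I$.
\end{corollary}
\begin{proof}
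The first claim is (\ref{loop}) for constant loops. In the linear case it is an equality on $V_I$. For a closed curve $Q$ in $\R^I$ that is small in $C^1$, the loop $(\alpha+Q',\sum Q_if_i)$ then gives $\sum_{i,j}h_j(f_i)\oint Q_i\,dQ_j\geq0$. We take a small circle in the $(i,j)$ plane, with both orientations.
\end{proof}

The next proposition replaces the loops by finitely many differential inequalities. The function $W$ is a storage function in the sense of Willems \cite{Willems}. It plays the part of a second order adjoint variable, but it need not be a quadratic form.

\begin{proposition}\label{prop:storage}
Let $\lambda_0>0$. At a time where i holds and $\dot\lambda$ exists, (\ref{loop}) holds for all the loops in $V_I$ with indices in $I$ if and only if there is a locally Lipschitz function $W$ on $V_I$, positively homogeneous of degree $2$, such that for almost all $y\in V_I$
\begin{equation}
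h_j(y)+\nabla W(y)\cdot f_j\geq0\quad(j\in I),\qquad \nabla W(y)\cdot f(z(t))\leq\dot\lambda(t)\cdot y.\label{storage}
\end{equation}
\end{proposition}
\begin{proof}
If $W$ exists, we mollify it, integrate (\ref{storage}) along the loop and pass to the limit. Conversely, let $W(y)$ be the infimum of the integral in (\ref{loop}) over the solutions of (\ref{frozen}), of any duration, that lead from $y$ to $0$. Since $\alpha$ is positive on $I$, any segment $[y_1,y_2]$ of $V_I$ can be followed with an integral at most $C|y_1-y_2|(|y_1|+|y_2|)$. A closed solution becomes a loop after rescaling: its cost component closes too, because $p\cdot g_j=p\cdot g(z)=0$ and $\lambda_0>0$. Hence $W$ is finite and locally Lipschitz, and it is homogeneous by scaling. At a point of differentiability, following a constant $\beta\geq0$ for a short time gives
$$\sum_j\beta_j\,[h_j(y)+\nabla W(y)\cdot f_j]+\dot\lambda(t)\cdot y-\nabla W(y)\cdot f(z(t))\geq0.$$
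As $\beta$ is arbitrary, this is (\ref{storage}).
\end{proof}

\section{Characterization of optimal sliding arcs}\label{sec:arcs}
From now on we assume $(A_3)$. We first find which faces can carry an optimal trajectory. We then prove the converse of the maximum principle on these faces, and we end with an example.

\subsection{Necessary conditions in a face}
We use the lift $G(t,x)=\sum_j\alpha_j(t)g_j(x)$ whose weights are given by lemma \ref{lem:sections}. For almost every $t$ with $z(t)\in\ri\sigma$, theorem \ref{th:main} then yields the {\em tangential equation}
\begin{equation}
p(t)\cdot g'(z(t);(\xi,\omega))+\dot\lambda(t)\cdot\xi=0\qquad\text{for all $(\xi,\omega)$ tangent to }\sigma.\label{tangent}
\end{equation}
Indeed, the left-hand side is linear in $(\xi,\omega)$. It vanishes for $\xi=0$ by the minimum condition. For $\xi\in T$, lemma \ref{lem:sections} shows that all the generalized Jacobians of $G(t,\cdot)$ at $X(t)$ send $\xi$ to $g'(z;(\xi,\omega))$, where $\omega=\sum\alpha_j\kappa_j'(X;\xi)$. So by ii it vanishes for this pair too. These two kinds of vectors span the tangent space of $\sigma$.

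If $\sigma$ has dimension $n$, its vertical directions $(0,\omega)$ form a space of the same dimension as $T^\perp$.

\begin{definition}
An $n$-face $\sigma$ is {\em transversal} if the linear part of $\pi f$ on $\sigma$ maps the vertical directions of $\sigma$ bijectively onto $T^\perp$.
\end{definition}
Sections are transversal. On any transversal face, the equation $\pi f=0$ determines an affine feedback $u=u_\sigma(X)$. Every trajectory uses this feedback at almost all the times it spends in $\sigma$.

\begin{proposition}\label{prop:generic}
Assume $(A_3)$ with $l^s=0$. For almost every affine map $P:\R^{n+m}\to\R^n$, the system with field $f+P$ has the following properties. All its $n$-faces are transversal. For every initial point and every convex target, every locally optimal trajectory $z(t)$ lies in the relative interior of an $n$-face for almost all $t$.
\end{proposition}
\begin{proof}
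There are countably many faces, so we fix one, $\sigma$, of dimension $d$, and we write $f$ for $f+P$. Let $B$, $F$ and $\ell^\top$ be the linear parts of $X$, $f$ and $l$ on $\sigma$. As $P$ varies, $f|_\sigma$ ranges over all affine maps. For $d=n$, transversality is the nonvanishing of a determinant, and it holds for almost every $P$.

Let $d\neq n$. The complex $n\times d$ matrices of nonmaximal rank form an algebraic set of codimension at least $2$. So for almost every $P$, the matrix $sB-F$ has maximal rank for all $s\in\mathbb C$. For almost every $P$ we also have that $f|_\sigma$ has no zero if $d<n$, and that $\ell^\top$ is independent of the rows of $F$ if $d>n$ and $\ell\neq0$. We shall use the following fact: if $M\neq0$ is a subspace with $FM\subset BM$, then $sB-F$ has a nontrivial kernel for some complex $s$. This is a count of dimensions when $B$ is not injective on $M$, and the existence of an eigenvalue otherwise.

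Suppose that $z(t)\in\ri\sigma$ on a set of positive measure. If $d<n$, take an affine subspace of $\aff\sigma$, of minimal dimension, that contains $z(t)$ on a subset of positive measure, and let $M$ be its direction. Almost everywhere on this subset, $f(z(t))=\dot X(t)\in BM$. By minimality, the affine extension of $f|_\sigma$ maps the whole subspace into $BM$. Thus $FM\subset BM$, so $M=0$, and $f$ has a zero in $\sigma$. This is excluded.

If $d>n$, take a linear subspace $\Lambda$ of minimal dimension that contains $p(t)$ on a subset of positive measure, and put $M=\{\mu\,;\,(0,\mu)\in\Lambda\}$. Almost everywhere on this subset $\dot\lambda\in M$, so (\ref{tangent}) gives $\lambda_0\ell+F^\top\lambda\in B^\top M$. By minimality this inclusion holds on all of $\Lambda$. Thus $F^\top M\subset B^\top M$, so $M=0$ and $\lambda_0\ell+F^\top\lambda=0$. If $\ell\neq0$, then $p=0$. If $\ell=0$, then $\lambda=0$, and $H=0$ gives $\lambda_0=0$. Both cases contradict theorem \ref{th:main}.
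\end{proof}

For these systems the optimal control is therefore given by affine feedbacks, as in \cite[\S4.2]{DR}, with no assumption on the switching functions. The feedbacks $u_\sigma$ of the sliding faces must be added to those of the sections.

\subsection{Sufficient conditions in a face}
We write $|\beta|=\sum_j\beta_j$.

\begin{theorem}\label{th:suff}
Assume $(A_3)$ and let $\sigma$ be a transversal $n$-face. Let $(X,u)$ be a trajectory such that $X$ is injective, $u$ is continuous and $z(t)\in\ri\sigma$ on $[0,t_f]$. Suppose that $p=(1,\lambda)$, with $\lambda$ Lipschitz, satisfies:
\begin{itemize}
\item[a.] $H(z(t),p(t))=0$ and (\ref{tangent}), for almost all $t$;
\item[b.] $H(X(t),v,p(t))>0$ for all $t$ and all $v\in\U_m$ with $(X(t),v)\notin\sigma$;
\item[c.] for some $c>0$ and almost all $t$, every loop at $z(t)$ with indices in $I_\sigma$ and $y(0)=0$ satisfies ${\cal L}_t(\beta,y)\geq c\int_0^1|\beta|\,|\pi y|\,ds$.
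\end{itemize}
Then there is a neighborhood of $X([0,t_f])$ in which every trajectory $(\widetilde X,\widetilde u)$ from $X(0)$ to $X(t_f)$, of any duration, satisfies
$$J(\widetilde X,\widetilde u)\geq J(X,u)+\frac c2\int\operatorname{dist}(\widetilde X(t),\aff S)\,dt.$$
The two costs are equal only if the two trajectories coincide.
\end{theorem}
\begin{proof}
The idea is to calibrate the motion inside $S$ by a classical field of extremals, and to control the motion normal to $S$ by condition c. Points near the arc are written $x+\zeta$, with $x\in S$ and $\zeta\in T^\perp$. The letter $C$ denotes constants that depend only on the data and on the arc.

\paragraph{First step: a calibration on the face.}
The field $(l_\sigma,f_\sigma)(x)=g(x,u_\sigma(x))$ is smooth on $S$ near the arc, and $\dot X=f_\sigma(X)$. It follows from $H=0$ and $l>0$ that $f_\sigma(X(t))\neq0$. As $X$ is injective, the arc has a flow box in $S$. In this box we solve $l_\sigma+\nabla\Phi\cdot f_\sigma=0$, with $\Phi(x)=\lambda(0)\cdot x$ on a transversal through $X(0)$. The gradient $\nabla\Phi(X(t))$ and the component of $\lambda(t)$ in $T$ agree at $t=0$. By (\ref{tangent}) they solve the same linear differential equation, so they agree for all $t$.

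By transversality there is a unique $\eta(x)\in T^\perp$, smooth in $x$, such that $l+(\nabla\Phi(x)+\eta(x))\cdot f$ is constant on the fiber of $\sigma$ over $x$. The constant is $0$, as one sees at $u_\sigma(x)$. Equation (\ref{tangent}) with $\xi=0$ gives $\eta(X(t))=\pi\lambda(t)$. We put
$$\Psi(x+\zeta)=\Phi(x)+\eta(x)\cdot\zeta,\qquad r_j=l_j+\nabla\Psi\cdot f_j\quad(j\in I_S).$$
Then $\nabla\Psi(X(t))=\lambda(t)$, and $\nabla^2\Psi(X)\dot X=\dot\lambda$.

For $j\notin I_\sigma$, the point $(X(t),\kappa_j(X(t)))$ is not in $\sigma$, so condition b gives $r_j\geq c_1>0$ near the arc. For $j\in I_\sigma$, the function $r_j$ vanishes on $S$, and lemma \ref{lem:sections} gives
\begin{equation}
r_j(x+\zeta)=\rho_j(x,\zeta)+O(|\zeta|^2),\label{rho}
\end{equation}
where $\rho_j$ is positively homogeneous in $\zeta$, bounded by $C|\zeta|$, and Lipschitz in $x$ with constant $C|\zeta|$. In particular $r_j'(x;y)=\rho_j(x,\pi y)$.

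\paragraph{Second step: the normal form of condition c.}
Fix a time $t$ at which c holds. We have $r_j'(X;y)=p\cdot g_j'(X;y)+f_j\cdot\nabla^2\Psi\,y$. Along a loop, $\sum\beta_jf_j=dy/ds+\dot X$, and $(dy/ds)\cdot\nabla^2\Psi\,y$ has integral zero. Therefore
$${\cal L}_t(\beta,y)=\int_0^1\sum_j\beta_j\,\rho_j(X(t),\pi y)\,ds.$$
Put $a_j=\pi f_j(X(t))$ for $j\in I_\sigma$. We claim that every solution of $d\zeta/ds=\sum\beta_ja_j$ on an interval $[s_1,s_2]$, with $\beta\geq0$ bounded, satisfies
\begin{equation}
\int_{s_1}^{s_2}\sum_j\beta_j\rho_j(X(t),\zeta)\,ds\geq c\int_{s_1}^{s_2}|\beta||\zeta|\,ds-C\big(|\zeta(s_1)|^2+|\zeta(s_2)|^2\big).\label{open}
\end{equation}
Suppose first that $\zeta$ vanishes at both ends and $\beta\neq0$. After an affine change of parameter and a common scaling of $\beta$ and $\zeta$, the interval is $[0,1]$ and $\int|\beta|=1$. The means of the $\beta_j$ then define a point of the fiber of $\sigma$ at which $\pi f=0$. By transversality this point is $z(t)$. So $\zeta=\pi y$ for a loop $(\beta,y)$ with $y(0)=0$, and (\ref{open}) is condition c.

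In general, note that $0$ is interior to the convex hull of the $a_j$ in $T^\perp$, uniformly in $t$. Hence
\begin{equation}
\text{every $e\in T^\perp$ equals $\textstyle\sum e_ja_j$, with $e_j\geq0$ and $\textstyle\sum e_j\leq C|e|$,}\label{span}
\end{equation}
and the $e_j$ can be chosen measurably in $e$. We can thus join both ends of $\zeta$ to $0$ by segments. They contribute at most the last term of (\ref{open}), which proves the claim.

\paragraph{Third step: comparison.}
Let $0<r\leq\delta$ be small, and let $\widetilde X=x+\zeta$ stay within distance $r$ of the arc. By lemma \ref{lem:sections}, $g(\widetilde X,\widetilde u)=\sum_{j\in I_S}\alpha_jg_j(\widetilde X)$, with measurable weights of sum $1$. Let $\nu$ be the total weight outside $I_\sigma$. Since $J(X,u)=\Psi(X(0))-\Psi(X(t_f))$, we have
$$J(\widetilde X,\widetilde u)-J(X,u)=\int\sum_{j\in I_S}\alpha_j\,r_j(\widetilde X)\,ds.$$
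If the duration exceeds $\delta$, we divide it into equal intervals of length between $\delta/2$ and $\delta$, and we choose in each of them a time $s_i$ at which $|\zeta|$ is minimal. Then
\begin{equation}
\sum_i|\zeta(s_i)|^2\leq\frac{2r}\delta\int|\zeta|\,ds.\label{cuts}
\end{equation}
These times and the two ends, where $\zeta=0$, cut the trajectory into pieces of duration at most $2\delta$.

On one piece, $\widetilde X$ stays within $C\delta$ of a point $X(t)$ at which (\ref{open}) is available. So $d\zeta/ds=\sum_{j\in I_\sigma}\alpha_ja_j+e$, with $|e|\leq C(\delta+\nu)$. We absorb $e$ by (\ref{span}), putting $\beta_j=\alpha_j+e_j$. Then $|\beta|\geq1-\nu$, and (\ref{rho}) gives
$$\sum_{j\in I_S}\alpha_jr_j(\widetilde X)\geq c_1\nu+\sum_{j\in I_\sigma}\beta_j\rho_j(X(t),\zeta)-C(\delta+\nu)|\zeta|.$$
We apply (\ref{open}) on each piece, add up, and use (\ref{cuts}):
$$J(\widetilde X,\widetilde u)-J(X,u)\geq(c_1-Cr)\int\nu\,ds+\Big(c-C\delta-C\frac r\delta\Big)\int|\zeta|\,ds.$$
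Choosing first $\delta$ and then $r$ gives the inequality. If the costs are equal, then $\nu=0$ and $\zeta=0$. The competitor then lies in $\sigma$ and follows the feedback $u_\sigma$ from $X(0)$. As $l>0$, it also has the same duration.
\end{proof}

Let $\psi_\sigma$ be the continuous function, affine on each cell of $\Delta$, that equals $0$ at the vertices of $\sigma$ and $1$ at the other vertices.

\begin{corollary}\label{cor:gap}
Let $\sigma$ and $(X,u)$ be as in theorem \ref{th:suff}. Suppose that some $p=(1,\lambda)$, with $\lambda$ Lipschitz, satisfies the necessary conditions i, iv and (\ref{tangent}). Then for every $\varepsilon>0$, the arc is strictly locally optimal between its endpoints for the cost $l+\varepsilon\psi_\sigma$.
\end{corollary}
\begin{proof}
The function $\psi_\sigma$ vanishes on $\sigma$ and is positive elsewhere, so a and b hold, and the loops with indices in $I_\sigma$ are unchanged. Moreover $\psi_\sigma(x+\zeta,v)$ is at least the barycentric weight of $x+\zeta$ on the vertices outside $S$, which is at least $c_2|\zeta|$ near the arc, for some $c_2>0$. So ${\cal L}_t$ increases by at least $\varepsilon c_2\int|\beta||\pi y|$, and c holds.
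\end{proof}

Consequently, a normal arc of this kind that passes our test cannot be rejected by any necessary condition that is preserved under limits of the cost.

\subsection{An example with an exact threshold}
Let $X=(\zeta,x)\in\R^2\times\R$, $\U_2=[-1,1]^2$ and $b\geq0$. We minimize the time needed to go from $(0,0)$ to $(0,1)$ under
\begin{equation}
\dot\zeta=u,\qquad\dot x=1-\|\zeta\|_\infty-b\,\big[\mu(\zeta_1,u_2)+\mu(\zeta_2,-u_1)\big],\label{ex}
\end{equation}
where $\mu(a,v)=\min(|a|,\,1+v\operatorname{sgn}a-|a|)$. This field is continuous and piecewise affine. Over the unit Freudenthal mesh in $(|\zeta_1|,|\zeta_2|,x)$, its affine pieces have their vertices in $\mathbb Z^3\times\{\pm1\}^2$. Triangulating them without new vertices gives a model as in \S\ref{ssec:pwa}. For $|a|\leq1$ we have $\mu(a,v)\geq av$, with equality when $v=\pm1$. So for $\|\zeta\|_\infty\leq1$ the bracket in (\ref{ex}) is at least $\zeta\wedge u=\zeta_1u_2-\zeta_2u_1$, with equality at the corners of $\U_2$.

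\begin{proposition}
The sliding trajectory $\zeta=0$, $u=0$, $x=t$ is optimal if $b\leq3/4$. If $b>3/4$, it violates (\ref{loop}) and is not locally optimal.
\end{proposition}
\begin{proof}
Condition i forces, up to a positive factor, $\lambda_0=1$ and $\lambda=(0,0,-1)$. We take the four corners as feedbacks. Consider the loop that runs clockwise around the square with vertices $(\pm\frac14,0)$, $(0,\pm\frac14)$ of the $\zeta$ plane. It gives
$${\cal L}_t=\int_0^1\Big(\|y\|_\infty+b\,y\wedge\frac{dy}{ds}\Big)ds=\frac3{16}-\frac b4,$$
which is negative for $b>3/4$.

For the converse, put $W(\zeta)=\frac14\zeta_2(\zeta_1-\zeta_2)$ on the sector $0\leq\zeta_2\leq\zeta_1$. It vanishes on both edges, and we extend it to the plane by odd reflections. In this sector
$$\nabla W+\tfrac34(-\zeta_2,\zeta_1)=\big(-\tfrac12\zeta_2,\ \zeta_1-\tfrac12\zeta_2\big),$$
a vector of $1$-norm $\|\zeta\|_\infty$. By symmetry the same norm is obtained in all eight sectors. Hence $\frac34|\oint\zeta\wedge\dot\zeta\,dt|\leq\int\|\zeta\|_\infty dt$ for every closed curve with $\dot\zeta\in\U_2$. An admissible trajectory with $t_f\leq1$ has $\|\zeta\|_\infty\leq1$, and (\ref{ex}) gives
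$$t_f-1\geq\int\big(\|\zeta\|_\infty+b\,\zeta\wedge\dot\zeta\big)dt\geq\Big(1-\frac{4b}3\Big)\int\|\zeta\|_\infty\,dt.$$
This is nonnegative for $b\leq3/4$.
\end{proof}

We can now compare the different conditions on this example. Near the trajectory, $H=\|\zeta\|_\infty+b\|\zeta\|_1$ and $\dot\lambda=0$.
\begin{itemize}
\item The gradient of $H$ in $X$ is nonzero in every adjacent cell. So the adjoint equation of \cite{DR} holds in no mode, even when the trajectory is optimal.
\item For every $b$, the point $z(t)$ is a local minimizer of $H+\dot\lambda\cdot X$ in $(X,u)$. So Clarke's principle holds, and so does its strongest form, with a Fr\'echet subgradient in $(X,u)$. Neither detects the loss of optimality.
\item If the bracket in (\ref{ex}) is replaced by $\zeta\wedge u$, the proposition and its proof are unchanged. The control fields are then smooth, and Goh's condition reads $b=0$. It thus fails on optimal trajectories.
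\item A quadratic $W$ in (\ref{storage}) exists only for $b\leq1/2$. Indeed, such a $W$ does not depend on $x$ and satisfies $\|\nabla W+b(-\zeta_2,\zeta_1)\|_1\leq\|\zeta\|_\infty$. The average of $\det(R)\,W\circ R$ over the symmetries $R$ of the square satisfies the same inequality, and this average is $0$.
\end{itemize}

\section{Conclusion}
We have added the loop inequality to the hybrid maximum principle. It holds, with Clarke's conditions and for the same multiplier, along every locally optimal trajectory of a Lipschitz and directionally differentiable problem with a convex target. For smooth data it gives Goh's equalities. On a face of the mesh it allows them to fail by an amount that the kinks of the Hamiltonian can pay for.

For the piecewise affine model under $(A_3)$, we have shown that on simple normal arcs in a transversal face, the necessary and the sufficient conditions differ only by strictness. Two questions are left open: sufficient conditions for concatenations of arcs, and the higher order conditions on faces that are not transversal.

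\appendix

\section{Proof of the separation lemma}\label{apdx}
We prove lemma \ref{lem:sep}. The method, a fixed point over a family of linear systems, is classical in controllability \cite{Tarnove}.

Let $\cal A$ be the set of measurable selections $A(t)$ of the generalized Jacobian of $G(t,\cdot)$ at $X(t)$. We add a zero column for the cost variable, so that $A(t)$ acts on $\R^{1+n}$. The set $\cal A$ is nonempty, convex, weak$^*$ compact and metrizable. Let $R_A(t)$ be the resolvent of $\dot\xi=A\xi$ from $t$ to $t_f$. By the Arzel\`a--Ascoli theorem and uniqueness, it depends continuously on $A\in\cal A$. Put
$$K=\;]-\infty,0]\times(\target-X(t_f)),$$
and let $\Sigma(A)$ be the convex cone generated by the vectors $R_A(t)w-k$, where $(t,w)$ is a variation and $k\in K$. Note that $w=0$ and $k=0$ are allowed.

Suppose that $\Sigma(A)\neq\R^{1+n}$ for some $A$. Then some $p_f\neq0$ is nonnegative on $\Sigma(A)$, and $p(t)=R_A(t)^\top p_f$ has all the required properties. For ii we use the chain rule $p^\top\partial G=\partial(p\cdot G)$ of \cite[Theorem 2.6.6]{Clarke83}. We now assume that $\Sigma(A)=\R^{1+n}$ for all $A$, and we contradict optimality.

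\paragraph{First step: finitely many variations.}
For each $A$, the origin is interior to the convex hull of finitely many generators, and this persists near $A$. By compactness there are $r>0$ and finitely many triples $(t_i,w_i,k_i)$ such that, for every $A\in\cal A$, the convex hull of the vectors $b_i(A)=R_A(t_i)w_i-k_i$ contains the closed ball of radius $2r$ about $0$.

For $\theta$ in the unit simplex $\Theta$, we apply the $i$-th variation with the parameters $a=2i$ and $\theta_i$, and we use $G$ at all other times. For small $\varepsilon$ the intervals do not overlap. During a time $O(\varepsilon)$, the difference of two solutions of one extended field changes by $O(\varepsilon)$ times its size. Elsewhere, the flow of $G$ is Lipschitz, and it is directionally differentiable along $Y$ by Gronwall's lemma and dominated convergence. Its directional expansion is therefore uniform on bounded sets. Consequently the endpoint is $Y(t_f)+\varepsilon^2\xi_\theta(t_f)+o(\varepsilon^2)$, uniformly in $\theta$, where
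$$\xi_\theta(t)=\sum_{t_i\leq t}\theta_iw_i+\int_0^tG'(s,X(s);\xi_\theta(s))\,ds.$$
Here $G'$ is the derivative in the state, and it ignores the cost component of $\xi_\theta$. We fix $\varepsilon\leq1$ so small that the remainder is at most $r\varepsilon^2/2$, and that these solutions lie well inside the neighborhood where $(X,u)$ is optimal.

\paragraph{Second step: ordinary controls.}
The field just built has the form $\sum_{i=1}^Nc_i^\theta(t)\gamma_i(t,x)$, where each $\gamma_i$ is $g$ evaluated at one control or feedback. For an integer $M$, we replace it by $(Nc_i^\theta(t)+1/M)\gamma_i(t,x)$ on the set where $\lfloor Mt\rfloor\equiv i$ modulo $N$. After a bi-Lipschitz change of time, the solution is a trajectory of (\ref{syst}) together with its cost. Its endpoint is continuous in $\theta$.

As $M\to\infty$, the indicators of these sets tend weak$^*$ to $1/N$. The functions $1_{[0,t]}\,c_i^\theta\gamma_i$, evaluated along the solutions of the first step, form a compact subset of $L^1$. By Gronwall's lemma the new solutions converge to the old ones, uniformly in $t$ and $\theta$. For a large $M$ we thus obtain ordinary trajectories, in the same neighborhood, with endpoints
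$$Y(t_f)+\varepsilon^2\big(\xi_\theta(t_f)+e(\theta)\big),$$
where $e$ is continuous on $\Theta$ and $|e|\leq r$.

\paragraph{Third step: the fixed point.}
Let ${\cal A}_\theta$ be the set of $A\in\cal A$ such that $A(t)\xi_\theta(t)=G'(t,X(t);\xi_\theta(t))$ almost everywhere. By the mean value theorem \cite[Proposition 2.6.5]{Clarke83}, a directional derivative $\varphi'(x;\xi)$ of a Lipschitz map belongs to $\partial\varphi(x)\xi$. A measurable selection then shows that ${\cal A}_\theta$ is nonempty. It is convex, and its graph is closed because $\theta\mapsto\xi_\theta$ is continuous for the uniform norm.

With $e_0=(1,0)\in\R\times\R^n$, we associate to $(\theta,A)\in\Theta\times\cal A$ the set
$$\Big\{\theta'\in\Theta\,;\ \sum_i\theta_i'\,b_i(A)=-re_0-e(\theta)\Big\}\times{\cal A}_\theta.$$
This map has nonempty convex values and a closed graph, and it acts on a compact convex subset of a locally convex space. By the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}, such a map has a fixed point $(\theta,A)$. There $\xi_\theta(t_f)=\sum_i\theta_iR_A(t_i)w_i$, so the endpoint of the corresponding trajectory is
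$$Y(t_f)+\varepsilon^2\Big(\sum_i\theta_ik_i-re_0\Big).$$
Since $K$ is convex and contains $0$, this trajectory ends in $\target$, and its cost is at most $J(X,u)-r\varepsilon^2$. This contradicts local optimality.\hfill$\Box$

\end{document}
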